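# On the rigidity of self-normalized log-linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-linear model is self-normalized when its log-normalizer is close to zero on typical inputs. The condition does not involve the labels, and it has so far been studied as a constraint that costs accuracy. We ask what it reveals: if one classifier is self-normalized on some inputs, which others can be?

For a generic softmax classifier in dimension at least three, we show that the unlabeled inputs determine the model. Any competitor with bounded weights, even one with a continuous output space, must use integer combinations of the original weight vectors. We characterize exactly the convex weight constraints that exclude all nontrivial competitors, and we prove that this uniqueness is stable. A linear program over measures then recovers the classifier, up to the names of its labels, from finitely many unlabeled inputs. Finally, for $K$ incoherent unit weight vectors and isotropic input directions, we show that rigidity sets in at a normalization error of order $K^{-1/2}$, with constants independent of the dimension.

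## 1 Introduction

A softmax classifier with $K$ labels has the form
$$p(k\mid x)=e^{w_k\cdot x+b_k-A(x)},\qquad A(x)=\log\sum_{k=1}^K e^{w_k\cdot x+b_k},\qquad x\in\mathbb R^d .$$
Self-normalized training [10] pushes $A(x)$ toward zero on the data, so that the sum can be skipped at prediction time.

Andreas, Rabinovich, Klein and Jordan [1] observed that an input distribution can be exactly self-normalized when it lies on the surface $\{A=0\}$ for at least one parameter setting. They also noted that the set of self-normalizing parameters can be geometrically complicated. We ask how many models share one such surface. If there is only one, then the representation beneath a self-normalized output layer contains a copy of that layer.

There is reason to doubt this. We see one level set of $A$, with no labels and no probabilities, and a competitor may use as many labels as it likes. Moreover, drawing two labels from a self-normalized model gives a second self-normalized model. We show that this construction marks exactly where uniqueness fails. Our results are:

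- an arithmetic restriction on all models that share a piece of the surface (Section 3);
- a necessary and sufficient condition for uniqueness, with a stability bound and a recovery procedure (Section 4);
- matching upper and lower bounds on the tolerance at which uniqueness appears in high dimension (Section 5).

## 2 Problem background

We fix the input representation, as when only the last layer of a network is retrained. Competing models may have any output space with a base measure $dy$, and scores $w(y)\cdot x+b(y)$ with $w$ bounded. The normalizer of such a model depends only on its *weight measure* $\nu$, the image of $e^{b(y)}dy$ under $y\mapsto w(y)$:
$$Z_\nu(x)=\int e^{w\cdot x}\,d\nu(w),\qquad A_\nu=\log Z_\nu .$$
Passing to $\nu$ forgets the names of the labels. It also merges labels with equal weight vectors, whose relative probabilities do not depend on $x$. From now on, a *model* is a nonzero finite positive measure on $\mathbb R^d$ with compact support.

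Following [1], $\nu$ is *self-normalized on* a set if $A_\nu=0$ there. It is *$\delta$-self-normalized* for an input distribution if $\mathbb E A_\nu(X)^2\le\delta^2$.

### Related work

Existing theory gives sufficient conditions for self-normalization and bounds its cost [1, 2, 12]. Arora et al. [3] show that random weight vectors are self-normalized on a sphere with error $K^{-1/2}$, up to logarithms. None of these works addresses uniqueness. Identifiability results for softmax models [19, 20] assume that the conditional probabilities are observed. For identifiable generative mixtures, Castelli and Cover [6] showed that unlabeled data leave only the class names to be learned. Corollary 4 is a discriminative analogue, with no parametric model for the input density.

The closest mathematical work concerns polynomials with nonnegative coefficients that equal one on a hyperplane, studied by D'Angelo, Kos and Riehl [8] and by Lebl and Peters [17]. In our terms, the reference weights there are the standard basis, normalization is exact, and the competitor is assumed to have finitely many labels with nonnegative integer weights. We allow arbitrary real competitors and prove that integrality is forced. We use their degree bound for Theorem 1(c) only.

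Several of our tools are adapted from elsewhere. Factorization of exponential sums goes back to Ritt; see [4, 11]. We need irreducibility of the complex zero set (Lemma 6), for which we know no reference. Its proof uses the picture of amoebas in [13]. Division and approximation for convolution equations follow Malgrange [18], and dual certificates for recovering measures come from super-resolution [5, 9].

## 3 Models that share a self-normalizable set

Write $[w]$ for the unit mass at $w$. Our reference model is
$$\mu=\sum_{k=1}^K c_k[w_k],\qquad c_k=e^{b_k},$$
where the $w_k$ are distinct and nonzero. Put $w_0=0$ and
$$N=\operatorname{conv}\{w_0,\dots,w_K\},\qquad S=\{x:A_\mu(x)=0\}.$$

**Definition 1 (Simplicial models).** The model $\mu$ is *simplicial* if $\inf Z_\mu<1$, $\dim N\ge2$, and every two-dimensional face of $N$ contains exactly three of $w_0,\dots,w_K$. A *patch* is a subset of $S$ with positive surface measure.

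By convexity, the first condition gives $\nabla A_\mu\ne0$ on $S$, so $S$ is an analytic hypersurface. The other two hold when $K\ge3$ and no four of $w_0,\dots,w_K$ are coplanar, and hence for generic weights when $d\ge3$. They also hold for two independent weight vectors, as in Figure 1a of [1].

There are two simple ways to build other models that are self-normalized on $S$.

**Example (Abstaining).** For $0\le t\le1$, let
$$\mu_t=(1-t)[0]+t\mu .$$
On $S$, this model follows $\mu$ with probability $t$ and otherwise ignores its input.

**Example (Drawing again).** Draw a label from $\mu$, and draw a second one if the first was $k$. The resulting model is
$$\mu^{(k)}=\mu-c_k[w_k]+c_k[w_k]*\mu,\qquad Z_{\mu^{(k)}}-1=(1+c_ke^{w_k\cdot x})(Z_\mu-1).$$
It has $2K-1$ labels, and its new weight vectors lie in $w_k+N$.

In both examples the weights are integer combinations of the $w_k$. This is always so.

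**Theorem 1.** *Let $\mu$ be simplicial, and let $\nu$ be any model that is self-normalized on a patch of $S$.*

*(a) The model $\nu$ is self-normalized on all of $S$, and it is carried by the countable group $\Lambda=\mathbb Zw_1+\dots+\mathbb Zw_K$.*

*(b) If $\nu$ is simplicial, then $\nu=\mu$.*

*(c) If the $w_k$ are linearly independent over $\mathbb Q$ and $\nu$ has at most $2K-2$ nonzero weight vectors, then $\nu=\mu_t$ for some $t$.*

The proof is in Appendix A. By (a), no regression model with a bounded, continuous distribution of weights can be exactly self-normalized on these inputs. The count in (c) is sharp, because of $\mu^{(k)}$.

The hypotheses matter. The non-simplicial reference model $\mu*\mu$ shares its surface with $\mu$. A continuous reference model need not be identifiable either, since every rotation-invariant measure, suitably scaled, is self-normalized on the unit sphere. Boundedness is also needed. For $K=2$, put $t_k=c_ke^{w_k\cdot x}$. Then $\sum_n\binom{n+r-1}{n}t_1^rt_2^n=1$ on $S$ for every real $r>0$.

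## 4 Normalization and identifiability

We now confine the competitor's weight vectors to a convex set, and allow both models to be only approximately normalized.

**Definition 2 (Discrepancy).** Let $V_0,\dots,V_K$ be the Voronoi partition of $\mathbb R^d$ with centers $w_0,\dots,w_K$. Set
$$\mathcal D(\nu,\mu_t)=\sum_{k=0}^K\Big(|\nu(V_k)-\mu_t(V_k)|+\int_{V_k}|w-w_k|^2\,d\nu\Big).$$

Small discrepancy means that the labels of $\nu$ form tight clusters around the labels of $\mu_t$, with the right masses.

**Theorem 2.** *Let $\mu$ be simplicial, let $U$ be a patch, and let $\Omega\supseteq N$ be compact and convex. The following are equivalent.*

*(a) $\Omega$ contains none of the translates $w_1+N,\dots,w_K+N$.*

*(b) The only models on $\Omega$ that are self-normalized on $U$ are the $\mu_t$.*

*(c) There are open balls $B_1,\dots,B_m\subset\mathbb R^d$, each meeting $U$ in a patch, and a constant $C$ with the following property. Let $\nu$ be a model on $\Omega$ and let $0\le\varepsilon\le1$. If each ball contains a point where $|A_\mu|+|A_\nu|\le\varepsilon$, then for some $t\in[0,1]$ and all $k$,*
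$$\mathcal D(\nu,\mu_t)\le C\varepsilon,\qquad \Big|\int_{V_k}(w-w_k)\,d\nu\Big|\le C\Big(\varepsilon+\sqrt{\varepsilon\,\nu(V_0)}\Big).\tag{1}$$

Appendix B proves this theorem and its corollaries. Condition (a) holds for every small enough neighborhood of $N$. For a centered ball of radius $B\ge\max_k|w_k|$, it reads
$$B<\min_{k\ge1}\max_{j\ge1}|w_j+w_k| .$$
For unit weight vectors, uniqueness therefore holds exactly when $1\le B<2$.

The constant $C$ depends on $\mu$, $U$ and $\Omega$, and we do not estimate it. It does not depend on the competitor's output space. The linear rate for $\mathcal D$ is optimal, as $\nu=(1+\varepsilon)\mu$ shows.

The idea of the proof is that the functions $w\mapsto e^{w\cdot x}$, $x\in S$, are harmonic for a random walk with steps $w_k$. Stopping this walk produces a nonnegative function that vanishes only at $w_0,\dots,w_K$. We approximate it by exponentials and integrate against $\nu$.

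The first consequence describes the feasible set for self-normalized training. It applies equally to population and empirical distributions.

**Corollary 3.** *Assume (a). There are $c,C>0$ such that the following holds. Let the input distribution give each $B_i$ mass at least $\kappa>0$. Let $\mu$ and a model $\nu$ on $\Omega$ both be $\delta$-self-normalized, where $\delta\le c\sqrt\kappa$. Then $\mathcal D(\nu,\mu_t)\le C\delta/\sqrt\kappa$ for some $t$.*

*If $\nu$ has $K$ labels, then either $\int|w|^2d\nu\le C\delta/\sqrt\kappa$, or after relabeling its weights and biases are within $C\delta/\sqrt\kappa$ of those of $\mu$.*

Thus the feasible $K$-label models lie in $K!$ small neighborhoods, apart from those that nearly ignore the input. Tightly self-normalized retraining on these inputs cannot learn a new task, whatever labels it is given. On the original task, the same rigidity helps.

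**Corollary 4.** *Assume (a), and let $R=\max_\Omega|w|$. Let $X_1,\dots,X_n$ be independent draws from a distribution with a density on $S$. There are $c,C>0$ such that each of the following holds with probability at least $1-Ce^{-cn}$.*

*(i) Suppose that we observe points $\tilde X_i$ with $|\tilde X_i-X_i|\le D\le c$. Every solution $\hat\nu$ of the linear program*
$$\max_{\nu\ge0\text{ on }\Omega}\int|w|^2d\nu\quad\text{subject to}\quad e^{-RD}\le\int e^{w\cdot\tilde X_i}d\nu\le e^{RD}\quad(i\le n)$$
*satisfies $\mathcal D(\hat\nu,\mu)\le CD$. In particular, $\hat\nu=\mu$ when $D=0$.*

*(ii) Suppose that labels are drawn from the reference model. Maximize the likelihood over $K$-label models with weight vectors in $\Omega$, subject to $A(X_i)=0$ for all $i$. The maximizer is exactly the true parameter.*

The estimator in (ii) is the constrained estimator $\hat\eta_\delta$ of [1] at $\delta=0$, with weights confined to $\Omega$. The constraint can only lower the training likelihood, yet here it removes the estimation error entirely.

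## 5 The critical tolerance

How small must $\delta$ be in high dimension? We answer this for unit weight vectors and inputs whose direction $X/|X|$ is uniform. The length of $X$ may depend on its direction in any way, which leaves the representation free to normalize the model.

Fix $\alpha\in(0,1]$ and $\tau>0$. Call $\mu$ *incoherent* if
$$|w_k|=1,\qquad |w_j\cdot w_k|\le K^{-\alpha}\ \ (j\ne k),\qquad c_k\le K^{-\alpha},\qquad \sum_kc_k=e^{-\tau^2/2}.$$
The parameter $\tau$ sets the scale of the logits on $S$. Random unit vectors satisfy the inner product condition with high probability when $d\ge K^{3\alpha}$, so $K$ may be any fixed power of $d$.

**Theorem 5.** *There are $C$ and $K_0$, depending only on $\alpha$ and $\tau$, such that the following holds for every incoherent $\mu$ with $K\ge K_0$.*

*(a) Let $X$ have uniform direction, and let $\nu$ be any model on the unit sphere. If $\mu$ and $\nu$ are both $\delta$-self-normalized and $\delta\le K^{-1/2}$, then*
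$$\mathcal D(\nu,\mu)\le C\big(\delta\sqrt K+1/K\big).$$

*(b) Suppose that the $c_k$ are equal. There is an $X$ with uniform direction for which $\mu$ is $CK^{-2}$-self-normalized. For this $X$ and every $\beta\in[1/K,1/2]$, some model $\nu$ on the unit sphere is $C\beta K^{-1/2}$-self-normalized and has $\mathcal D(\nu,\mu)=\beta e^{-\tau^2/2}$.*

The proof is in Appendix C and does not use the earlier theorems. Part (b) shows that the factor $\sqrt K$ is optimal. The scale $K^{-1/2}$ is also the one that random weights reach without training [3]. Inputs that normalize $\mu$ to a small constant multiple of this scale already determine it, up to a small discrepancy.

## 6 Conclusions

Inputs that self-normalize a generic classifier determine it, and the first obstruction to uniqueness is drawing a second label. Several questions remain.

1. **Can the classifier be recovered in polynomial time?** The program in Corollary 4 ranges over measures on a $d$-dimensional set, and Theorem 5 is a population statement. The moment tensors in its proof suggest tensor decomposition.

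2. **Does Theorem 5 extend to all radii below two?** Theorem 2 gives uniqueness throughout this range, but without dimension-free constants.

3. **Do trained networks reach the rigid regime?** We have run no experiments. The normalization errors of the accurate language models in [12] exceed $K^{-1/2}$, but their label frequencies are far from uniform, so Theorem 5 does not settle the matter.

## A Shared self-normalizable sets

In Appendices A and B, $\mu$ is simplicial. For a compactly supported distribution $T$, write $\hat T(z)=\langle T,e^{w\cdot z}\rangle$ for $z\in\mathbb C^d$. Put
$$\sigma=[0]-\mu=\sum_{k=0}^Ka_k[w_k],\qquad f=\hat\sigma=1-Z_\mu .$$
We use basic facts about analytic hypersurfaces [7, 14] and three classical theorems.

- **Bochner** [14, Theorem 2.5.10]. If $G\subset\mathbb R^d$ is open and connected, every holomorphic function on $G+\mathrm i\mathbb R^d$ extends to $\operatorname{conv}G+\mathrm i\mathbb R^d$.
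- **Paley–Wiener–Schwartz** [15, Theorem 7.3.1]. The transforms $\hat T$ are exactly the entire functions bounded by $C(1+|z|)^Ce^{C|\operatorname{Re}z|}$ for some $C$.
- **Titchmarsh–Lions** [15, Theorem 4.3.3]. For compactly supported distributions, $\operatorname{conv}\operatorname{supp}(T_1*T_2)=\operatorname{conv}\operatorname{supp}T_1+\operatorname{conv}\operatorname{supp}T_2$.

**Lemma 6.** *The analytic hypersurface $Y=\{z\in\mathbb C^d:f(z)=0\}$ is irreducible.*

*Proof.* Let $\ell_k(x)=w_k\cdot x+\log|a_k|$. Call a zero of $f$ *regular* if $df\ne0$ there. A regular zero lies on only one irreducible component, and a connected set of regular zeros lies in a single component.

*Step 1: the sheets over an edge.* Let $e$ be an edge of $N$ with endpoints $w_j,w_k$. It contains no other $w_l$, because it lies in a two-dimensional face. Hence, for every $M$, the convex set
$$G_e=\{x:\ell_j(x)=\ell_k(x)>\ell_l(x)+M\text{ for all }l\ne j,k\}$$
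is nonempty. Choose a real vector $u$ with $(w_j-w_k)\cdot u=1$, and an affine function $\zeta$ with $e^{\zeta(z)}=-(a_j/a_k)e^{(w_j-w_k)\cdot z}$. For $n\in\mathbb Z$, define the nonempty convex set
$$H_{e,n}=\{z:\zeta(z)=2\pi\mathrm in,\ \operatorname{Re}z\in G_e\}.$$

Put $b=2+\log K$. Uniformly over $z\in H_{e,n}$ and the rectangle $|\operatorname{Re}s|\le b$, $|\operatorname{Im}s|\le\pi$,
$$\frac{f(z+su)}{-a_ke^{w_k\cdot(z+su)}}=e^s-1+O(e^{-M}).$$
The function $e^s-1$ is bounded away from zero on the part of the rectangle where $|s|\ge1$. Fix $M$ large. By Rouché's theorem, the left side has exactly one zero $s(z)$ in the rectangle. This zero is simple, satisfies $|s(z)|<1$, and depends continuously on $z$.

The *sheet* $\{z+s(z)u:z\in H_{e,n}\}$ is therefore a connected set of regular zeros. Every point with real part in the open convex set $G'_e=G_e+(-b,b)u$ can be written as $z+su$, with $z$ in some $H_{e,n}$ and $s$ in the rectangle. So every zero with real part in $G'_e$ lies on a sheet.

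*Step 2: all sheets lie in one component.* Let $F$ be a two-dimensional face, and let $f_F$ be the sum of its three terms of $f$. Up to a nonvanishing factor, $f_F=e^{\xi_1}+e^{\xi_2}-1$ in suitable affine coordinates $\xi$ on $\mathbb C^d$. The curve $e^{\xi_1}+e^{\xi_2}=1$ covers $\mathbb C\setminus\{0,1\}$ via $e^{\xi_1}$. Loops around $0$ and $1$ add $2\pi\mathrm i$ to $\xi_1$ and $\xi_2$ respectively, so they act transitively on a fiber. Thus $Y_F=\{f_F=0\}$ is connected.

Choose a real $\theta$ such that $w\cdot\theta$ attains its maximum $h$ over $N$ exactly on $F$. As $\lambda\to\infty$,
$$f_\lambda(z):=e^{-\lambda h}f(z+\lambda\theta)\longrightarrow f_F(z)$$
locally uniformly. For an edge $e\subset F$ and $\lambda\ge0$, we have $H_{e,n}+\lambda\theta\subset H_{e,n}$. Consequently, any two sheets over edges of $F$ contain points $p_\lambda+\lambda\theta$ and $p'_\lambda+\lambda\theta$ with $p_\lambda,p'_\lambda$ bounded. Along a subsequence, $p_\lambda$ and $p'_\lambda$ converge to points $p,p'\in Y_F$.

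Let $O\subset Y_F$ be a connected, relatively compact open set containing $p$ and $p'$, and let $v$ be the $\xi_1$ coordinate direction. The set $\{y+sv:y\in O,\ |s|<1\}$ is a neighborhood of $p$ and $p'$ in $\mathbb C^d$. For large $\lambda$, Rouché's theorem gives exactly one zero of $f_\lambda$, a simple one, on the disc through each $y\in O$. These zeros form a connected set of regular zeros that contains $p_\lambda$ and $p'_\lambda$. So the two sheets lie in one component.

Any two edges of $N$ are joined by a chain of edges in which consecutive ones share a two-dimensional face. This holds because the graphs of $N$ and of its vertex figures are connected. Hence all sheets lie in one component.

*Step 3: there is no other component.* Another component would be the zero set of an entire function $g$, and it would miss every sheet. So $g$ has no zeros over any $G'_e$. For a vertex $w_k$ of $N$, it also has none over
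$$G_k=\{x:\ell_k(x)>\ell_l(x)+\log K\text{ for all }l\ne k\},$$
where one term of $f$ outweighs the rest.

For $M$ large, $G'_e$ meets the sets $G_j,G_k$ of both its endpoints: move from $G_e$ by $\pm(1+\log K)u$. The union $G$ of all these convex sets is therefore connected. It contains the far part of every ray from the origin whose direction exposes a vertex. Such directions are dense, so $\operatorname{conv}G=\mathbb R^d$. By Bochner's theorem, $1/g$ extends to an entire function. Then $g$ has no zeros, a contradiction. ∎

**Lemma 7.** *Let $T\neq0$ be a compactly supported distribution such that $\hat T$ vanishes on a patch. Then $T=\sigma*q$ for a compactly supported distribution $q$, and*
$$\operatorname{conv}\operatorname{supp}T=N+\operatorname{conv}\operatorname{supp}q.\tag{2}$$
*If $T$ is a signed measure, so is $q$. If $T$ is a finitely supported signed measure on $\Lambda$, so is $q$.*

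*Proof.* Near each point of $S$, the set $Y$ is the graph of a holomorphic function that is real at real arguments. On one such graph, $\hat T$ vanishes at a set of real arguments of positive measure, and hence identically. By Lemma 6, it vanishes on $Y$. The quotient $\hat T/f$ is then holomorphic off $Y\cap\{df=0\}$. This is a proper analytic subset of the irreducible $Y$, so it has codimension at least two in $\mathbb C^d$. Thus $\hat T/f$ is entire.

Choose a real $\theta$ for which the numbers $w_k\cdot\theta$ are distinct. For each coefficient vector with $\max_k|\gamma_k|=1$, the function $\sum_k\gamma_ke^{s\,w_k\cdot\theta}$ has no zeros on some circle $|s|=r\le1$. By compactness, the circles can be chosen so that its modulus there is at least a fixed $c>0$. The function $f(z+s\theta)$ has coefficients $a_ke^{w_k\cdot z}$, one of which equals $1$. So $|f(z+s\theta)|\ge c$ on such a circle, and the maximum principle gives
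$$|(\hat T/f)(z)|\le c^{-1}\max_{|s|\le1}|\hat T(z+s\theta)| .$$
The Paley–Wiener–Schwartz theorem now provides $q$, and the Titchmarsh–Lions theorem gives (2).

Finally, let $j$ maximize $w_j\cdot\theta$, and write $\sigma=a_j[w_j]*([0]-\varrho)$. The finitely many atoms of $\varrho$ all satisfy $w\cdot\theta<0$. Hence
$$\sigma^{-1}=a_j^{-1}[-w_j]*\sum_{n\ge0}\varrho^{*n}$$
is a convolution inverse of $\sigma$, carried by $\Lambda$, with finitely many atoms in each bounded set. The remaining claims follow from $q=\sigma^{-1}*T$ and the compact support of $q$. ∎

*Proof of Theorem 1.* Lemma 7 gives $[0]-\nu=\sigma*q$ for a finite signed measure $q$.

(a) We have $1-Z_\nu=f\hat q=0$ on $S$. Convolution with $\sigma$ preserves both $\Lambda$ and its complement, so
$$-\nu|_{\Lambda^c}=\sigma*(q|_{\Lambda^c}).$$
Evaluating transforms at any $x\in S$ gives $\int_{\Lambda^c}e^{w\cdot x}d\nu=0$. Since $\nu$ is positive, $\nu(\Lambda^c)=0$.

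(b) Applying (2) a second time, with the two models exchanged, shows that $\operatorname{supp}q$ is a single point. Thus $[0]-\nu=a([v]-[v]*\mu)$ for some $a$ and $v$. The left side has exactly one positive atom, of mass $1$ at the origin. Since $K\ge2$, this forces $a=1$ and $v=0$.

(c) By rational independence, the substitution $[w_k]\mapsto t_k/c_k$ identifies finitely supported signed measures on $\Lambda$ with Laurent polynomials. Our identity becomes $1-P=(1-\sum_kt_k)Q$, where $P$ has nonnegative coefficients. Each term of $P$ is at most $1$ on the open simplex. Letting one coordinate tend to zero shows that no exponent is negative.

If $P$ is constant, then $\nu=\mu_0$. Otherwise $(P-P(0))/(1-P(0))$ has nonnegative coefficients, equals $1$ on $\sum_kt_k=1$, and has $n\le2K-2$ terms. By [17, Theorem 1.1], such a polynomial has degree at most $2n-3$ when $K=2$, and at most $(n-1)/(K-1)$ when $K\ge3$. It is therefore linear, and so equals $\sum_kt_k$. ∎

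## B Normalization and identifiability

Put $W=\{w_1,\dots,w_K\}$, $W_0=W\cup\{0\}$ and $e_x(w)=e^{w\cdot x}$. Let
$$\Omega^-=\{w:w+N\subset\Omega\}.$$
This compact set contains $0$. Condition (a) of Theorem 2 says that it is disjoint from $W$.

### B.1 The certificate

**Lemma 8.** *Assume (a). There is a smooth function $\phi\ge0$ on $\mathbb R^d$ that vanishes on $W_0$, satisfies $\phi\ge c\operatorname{dist}(\cdot,W_0)^2$ on $\Omega$ for some $c>0$, and obeys*
$$\phi(w)=\sum_{k=1}^Kc_k\phi(w+w_k)\quad\text{in a neighborhood of }\Omega^-.\tag{3}$$

*Proof.* Fix $x_0\in S$. The numbers $\pi_k=c_ke^{w_k\cdot x_0}$ sum to one. It suffices to prove the lemma with $\pi_k$ in place of $c_k$, and then multiply by $e_{x_0}$. Let $Ph(w)=\sum_k\pi_kh(w+w_k)$, and let $(\Sigma_n)$ be the corresponding random walk started at $0$.

Choose a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals $1$ near $\Omega^-$ and $0$ near $W$. Set $g(w)=\prod_{k\ge1}|w-w_k|^2$ and
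$$\phi=\sum_{n\ge0}(\chi P)^n\big((1-\chi)g\big).$$
The $n$th term is
$$\mathbb E\Big[\prod_{j<n}\chi(w+\Sigma_j)\cdot\big((1-\chi)g\big)(w+\Sigma_n)\Big].$$
A path contributes only if $|\Sigma_j|\le\operatorname{diam}\operatorname{supp}\chi$ for all $j<n$. A long enough run of steps equal to $w_1$ violates this, so these paths have probability at most $Ce^{-cn}$. For $n\ge1$, the derivatives of order $r$ of the $n$th term are therefore at most $C_rn^re^{-cn}$. Hence $\phi$ is smooth and nonnegative, and
$$\phi=\chi P\phi+(1-\chi)g.\tag{4}$$
This gives (3). It also gives $\phi=g$ near $W$, and $\phi(w)=\sum_k\pi_kg(w+w_k)$ near $0$. So $\phi$ vanishes on $W_0$ and grows quadratically near it.

By compactness of $\Omega$, it remains to exclude other zeros. Let $F=\{\phi=0\}\setminus W$. By (4), $\chi=1$ and $P\phi=0$ on $F$. Thus $F$ is bounded, and $F+W\subset F\cup W$.

Suppose that $F$ contains a point $w\ne0$. Some $w_k$ is not parallel to $w$, so there is a $\theta$ having positive inner product with both. Then $h_F=\sup_{v\in F}v\cdot\theta$ and $h_W=\max_{v\in W}v\cdot\theta$ are both positive. But the inclusion gives $h_F+h_W\le\max(h_F,h_W)$, a contradiction. ∎

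**Lemma 9.** *For every patch $U$, any smooth $\phi$ satisfying (3) is a limit of linear combinations of the $e_x$, $x\in U$, uniformly on $\Omega$ together with two derivatives.*

*Proof.* Otherwise the Hahn–Banach theorem gives a distribution $T$, supported in $\Omega$, that annihilates these $e_x$ but not $\phi$. By Lemma 7, $T=\sigma*q$ with $\operatorname{supp}q\subset\Omega^-$. Then (3) gives
$$\langle T,\phi\rangle=\Big\langle q,\ \phi-\sum_kc_k\phi(\cdot+w_k)\Big\rangle=0,$$
a contradiction. ∎

### B.2 Proof of Theorem 2

For (c)⇒(b), choose the points in $U$ and take $\varepsilon=0$. For (b)⇒(a), note that if $w_k+N\subset\Omega$, then $\mu^{(k)}$ is a self-normalized model on $\Omega$ different from every $\mu_t$.

Now assume (a). After discarding a null set, we may suppose that every ball centered in $U$ meets $U$ in a patch. Constants below depend only on $\mu$, $U$ and $\Omega$.

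*Step 1: linear relations.* Let $Jh=(h(w_k),\nabla h(w_k))_{k=0}^K$ and $L=\operatorname{span}\{Je_x:x\in U\}$. A vector $(s_k,v_k)_k$ is orthogonal to $L$ exactly when
$$\sum_k(s_k+v_k\cdot x)e^{w_k\cdot x}=0\quad\text{on }U.$$
This function is the transform of a distribution supported in $N$. By (2), it equals $f\hat q$ with $q$ supported at the origin, so $\hat q$ is a polynomial. Comparing coefficients gives
$$L^\perp=\{(s_k,v_k)_k:\ (s_k,v_k)=-c_k(s_0,v_0)\text{ for all }k\ge1\}.\tag{5}$$
These relations hold on all of $S$, so $Je_y\in L$ for every $y\in S$.

*Step 2: a finite certificate.* Choose $x_1^*,\dots,x_r^*\in U$ such that the $Je_{x_i^*}$ form a basis of $L$. For $y_i\in S$ close enough to $x_i^*$, the $Je_{y_i}$ form a basis of $L$ with uniformly bounded dual basis.

Take $\phi$ from Lemma 8, and note that $J\phi=0$. Given $\gamma>0$, Lemma 9 provides points $x^*_{r+1},\dots,x^*_m\in U$ and a combination $\sum_{i>r}\lambda_ie_{x_i^*}$ within $\gamma$ of $\phi$ in $C^2(\Omega)$. For $y_i\in S$ close enough to $x_i^*$, the function $\psi_0=\sum_{i>r}\lambda_ie_{y_i}$ is within $2\gamma$ of $\phi$.

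The vector $J\psi_0$ lies in $L$ and has size $O(\gamma)$. Cancel it using $e_{y_1},\dots,e_{y_r}$, with coefficients $O(\gamma)$. The result $\psi=\sum_{i\le m}\lambda_ie_{y_i}$ satisfies $J\psi=0$ and is within $O(\gamma)$ of $\phi$ in $C^2(\Omega)$. Since $\Omega$ is convex, Taylor's theorem gives $|\psi-\phi|\le O(\gamma)\operatorname{dist}(\cdot,W_0)^2$ on $\Omega$. Fixing $\gamma$ small, we obtain
$$\psi\ge c\operatorname{dist}(\cdot,W_0)^2\text{ on }\Omega,\qquad\sum_i\lambda_i=\psi(0)=0,\qquad\sum_i|\lambda_i|\le C.\tag{6}$$

*Step 3: stability.* Let $B_i$ be a small ball around $x_i^*$, and let $x_i\in B_i$ satisfy $|A_\mu(x_i)|+|A_\nu(x_i)|\le\varepsilon$. Because $\nabla A_\mu\ne0$ on $S$, there is a $y_i\in S$ with $|y_i-x_i|\le C|A_\mu(x_i)|$. If the balls are small enough, Step 2 applies to these $y_i$. The function $A_\nu$ is Lipschitz with constant $\max_\Omega|w|$, so $|Z_\nu(y_i)-1|\le C\varepsilon$. By (6),
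$$c\int\operatorname{dist}(w,W_0)^2d\nu\le\int\psi\,d\nu=\sum_i\lambda_i\big(Z_\nu(y_i)-1\big)\le C\varepsilon.\tag{7}$$

Put $s_k=\nu(V_k)-\mathbf 1_{k=0}$ and $v_k=\int_{V_k}(w-w_k)d\nu$. Expanding $e_{y_i}$ to first order on each cell and using (7), we get
$$\sum_k(s_k+v_k\cdot y_i)e^{w_k\cdot y_i}=O(\varepsilon)\qquad(i\le r).$$
Hence $(s_k,v_k)_k$ is within $O(\varepsilon)$ of $L^\perp$. By (5), for $k\ge1$,
$$\nu(V_k)=c_k\big(1-\nu(V_0)\big)+O(\varepsilon),\qquad v_k=-c_kv_0+O(\varepsilon).$$
The first relation forces $1-\nu(V_0)\ge-C\varepsilon$. Together with (7), it gives the first bound in (1) for $t=\max(0,1-\nu(V_0))$. Cauchy–Schwarz and (7) give $|v_0|^2\le C\varepsilon\,\nu(V_0)$, and the second bound follows. ∎

### B.3 Consequences

*Proof of Corollary 3.* Since $\mathbb E(|A_\mu|+|A_\nu|)^2\le4\delta^2$, each ball contains a point where $|A_\mu|+|A_\nu|\le\varepsilon:=2\delta/\sqrt\kappa$. So (1) applies.

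Suppose that $\nu$ has $K$ labels. If $\nu(V_k)=0$ for some $k\ge1$, then $t=O(\varepsilon)$, and hence $\int|w|^2d\nu=O(\varepsilon)$. Otherwise each of $V_1,\dots,V_K$ contains exactly one label, and $\nu(V_0)=0$. Then $1-t=O(\varepsilon)$. For small $\varepsilon$, (1) shows that the label in $V_k$ has mass $c_k+O(\varepsilon)$ and weight vector $w_k+O(\varepsilon)$. ∎

*Proof of Corollary 4.* Let $U$ be the set where the density is positive. Each $B_i$ contains a compact set of positive probability. With probability at least $1-Ce^{-cn}$, the sample meets all of these compact sets. Then, for $D$ small enough, every $B_i$ contains an observed point. We work on this event.

(i) The model $\mu$ is feasible, and a solution exists by weak compactness. Every feasible $\nu$ satisfies (1) with $\varepsilon=2RD$. Expanding $|w|^2$ on each cell, and using $\nu(V_0)\le1-t+C\varepsilon$, gives
$$\int|w|^2d\nu=t\int|w|^2d\mu+O\big(\varepsilon+\sqrt{\varepsilon(1-t)}\big).$$
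For a solution, the left side is at least $\int|w|^2d\mu>0$. This forces $1-t=O(\varepsilon)$, so $\mathcal D(\hat\nu,\mu)=O(D)$.

(ii) By Corollary 3 for the empirical distribution, the feasible models are the $K!$ relabelings and the models that ignore $x$. The likelihood of the latter is at most that of the empirical label frequencies, which take at most $(n+1)^K$ values.

For a fixed alternative $p'$, apply Markov's inequality to the square root of the likelihood ratio. The probability that $p'$ is at least as likely as the truth is at most
$$\Big(\mathbb E\sum_k\sqrt{p'(k\mid X)\,p(k\mid X)}\Big)^n.$$
If the base were $1$, then $p'=p$ on a patch. For our alternatives, this would be a nontrivial relation among at most two exponentials, which (2) excludes because $\dim N\ge2$. By compactness of the probability simplex, the base is uniformly below $1$. A union bound finishes the proof. ∎

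## C The critical tolerance

Constants here depend only on $\alpha$ and $\tau$, and $K$ is large. Let $G$ be a standard Gaussian vector, and let $H_\ell$ be the monic Hermite polynomials. For a finite signed measure $\xi$ on the unit sphere, put
$$M_\ell(\xi)=\int w^{\otimes\ell}d\xi,\qquad F_\ell^\xi=\frac{\tau^\ell}{\ell!}\int H_\ell(w\cdot G)\,d\xi .$$
The $F^\xi_\ell$ are orthogonal, and
$$Z_\xi(r\tau G)=e^{r^2\tau^2/2}\sum_{\ell\ge0}r^\ell F^\xi_\ell,\qquad\|F^\xi_\ell\|_2=\frac{\tau^\ell\|M_\ell(\xi)\|}{\sqrt{\ell!}},\tag{8}$$
where tensors carry the Euclidean norm. Gaussian hypercontractivity [16, Chapter 5] gives $\|F^\xi_\ell\|_q\le(q-1)^{\ell/2}\|F^\xi_\ell\|_2$ for $q\ge2$.

### C.1 Proof of Theorem 5(a)

*Step 1: comparison with a Gaussian input.* Multiplying $X/|X|$ by an independent $\chi_d$ variable gives a coupling $X=\rho\tau G$ with $\rho>0$. The variable $Z_\mu(\tau G)$ has mean $1$ and variance
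$$e^{\tau^2}\sum_{j,k}c_jc_k\big(e^{\tau^2w_j\cdot w_k}-1\big)\le CK^{-\alpha}.$$
Put $\varepsilon=K^{-\alpha/4}$. Let $\mathcal E$ be the event that $|A_\mu(\tau G)|$, $|A_\mu(X)|$ and $|A_\nu(X)|$ are all at most $\varepsilon$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C\varepsilon^2$.

The function $a(r)=A_\mu(r\tau G)$ is convex, with $a(0)=-\tau^2/2$. So $(a(r)+\tau^2/2)/r$ is nondecreasing. On $\mathcal E$, this gives
$$\max(\rho,1/\rho)\le\frac{\tau^2/2+\varepsilon}{\tau^2/2-\varepsilon},$$
and hence $|\rho-1|\le C\varepsilon$.

*Step 2: the moments agree.* Write
$$\Delta(r)=Z_{\nu-\mu}(r\tau G),\qquad u_\ell=\|F_\ell^{\nu-\mu}\|_2,\qquad u^2=\sum_\ell u_\ell^2,\qquad\Sigma=\sum_\ell4^\ell u_\ell .$$
By (8) and hypercontractivity,
$$u\le\|\Delta(1)\|_2,\qquad\|\Delta(1)\|_4\le C\Sigma,\qquad\Big\|\sup_{0\le r\le2}|\Delta'(r)|\Big\|_2\le C\Sigma .$$
On $\mathcal E$, we have $|\Delta(\rho)|\le2|A_\nu(X)|+2|A_\mu(X)|$. Using the mean value theorem on $\mathcal E$ and Hölder's inequality on $\mathcal E^c$, we find
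$$u\le4\delta+C\varepsilon\Sigma+C\,\mathbb P(\mathcal E^c)^{1/4}\Sigma\le4\delta+C\varepsilon^{1/2}\Sigma.\tag{9}$$

Let $\ell_0$ be the largest integer with $4^{\ell_0}\le\varepsilon^{-1/4}$. The terms with $\ell\le\ell_0$ contribute at most $2\varepsilon^{-1/4}u$ to $\Sigma$. The total masses of $\nu$ and $\mu$ differ by $u_0\le u$, and that of $\mu$ is below $1$. Hence $\|M_\ell(\nu-\mu)\|\le2+u$ for every $\ell$. Since $\ell_0\ge c\log K$, the remaining terms contribute at most
$$(2+u)\sum_{\ell>\ell_0}\frac{(4\tau)^\ell}{\sqrt{\ell!}}\le(2+u)K^{-2}.$$
Substituting into (9) and absorbing the terms in $u$ gives
$$u\le5\delta+K^{-2}.\tag{10}$$

*Step 3: the moments locate the labels.* Let $m=\lceil2/\alpha\rceil$ and $\zeta=\delta\sqrt K+1/K\le2$. For $\ell\ge m$, the Gram matrix of the tensors $w_k^{\otimes\ell}$ has unit diagonal and other entries of modulus at most $K^{-2}$. Therefore every tensor $M$ of order $\ell$ satisfies
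$$\sum_{k=1}^K\langle M,w_k^{\otimes\ell}\rangle^2\le(1+1/K)\|M\|^2.\tag{11}$$
Also, $\int(w\cdot w_k)^\ell d\mu$ is within $K^{-2}$ of $c_k$. Apply (11) to $M_\ell(\nu-\mu)$, and use Cauchy–Schwarz with (8) and (10). For $\ell\in\{2m,2m+1\}$, we get
$$\sum_{k=1}^K\Big|\int(w\cdot w_k)^\ell d\nu-c_k\Big|\le C\zeta,\qquad\Big|\nu(\mathbb R^d)-\sum_kc_k\Big|\le C\zeta.\tag{12}$$

For a unit vector $w$, applying (11) to $w^{\otimes m}$ gives $\sum_k(w\cdot w_k)^{2m}\le1+1/K$. Put $t(w)=\max(0,\max_kw\cdot w_k)$. Then $\sum_k(w\cdot w_k)^{2m+1}\le t(w)+1/K$, and so
$$\operatorname{dist}(w,W_0)^2\le2(1-t(w))\le2\Big(1+\frac1K-\sum_k(w\cdot w_k)^{2m+1}\Big).$$
Integrating and using (12) gives $\int\operatorname{dist}(w,W_0)^2d\nu\le C\zeta$. Unit vectors in $V_0$ are at distance $1$ from $W_0$, so also $\nu(V_0)\le C\zeta$.

Finally, $1-(w\cdot w_k)^{2m}\le m|w-w_k|^2$ for unit $w$. It follows that
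$$\sum_{k=1}^K\big|(w\cdot w_k)^{2m}-\mathbf 1_{V_k}(w)\big|\le2m\operatorname{dist}(w,W_0)^2+1/K .$$
Integrating and using (12) again gives $\sum_{k\ge1}|\nu(V_k)-c_k|\le C\zeta$. Thus $\mathcal D(\nu,\mu)\le C\zeta$. ∎

### C.2 Proof of Theorem 5(b)

The variable $Z_\mu(2\tau G)$ has mean $e^{3\tau^2/2}>1$. For $\ell\ge1$, we have $\|M_\ell(\mu)\|^2\le2K^{-\alpha}$. By (8) and hypercontractivity, the centered $L^q$ norm of this variable is at most $C_qK^{-\alpha/2}$. Taking $q>8/\alpha$ shows that $Z_\mu(2\tau G)\ge1$ outside an event of probability at most $K^{-4}$.

When this inequality holds, let $X=\rho\tau G$, where $\rho\in(0,2]$ solves $Z_\mu(\rho\tau G)=1$. Otherwise let $X=G/|G|$, so that $|A_\mu(X)|\le1+\tau^2/2$. The direction of $X$ is uniform, and $\|A_\mu(X)\|_2\le CK^{-2}$. In the first case, $p(k\mid X)\le K^{-1}\max(1,e^{2\tau w_k\cdot G})$. Consequently
$$\mathbb E\sum_kp(k\mid X)^2\le C/K .$$

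For signs $s_k=\pm1$, let $\nu=\sum_k(1+\beta s_k)c_k[w_k]$. Then $\mathcal D(\nu,\mu)=\beta e^{-\tau^2/2}$, and
$$|A_\nu(X)-A_\mu(X)|=\Big|\log\Big(1+\beta\sum_ks_kp(k\mid X)\Big)\Big|\le2\beta\Big|\sum_ks_kp(k\mid X)\Big| .$$
Averaged over uniformly random signs, the mean square of the right side is at most $C\beta^2/K$. Some choice of signs therefore gives
$$\|A_\nu(X)\|_2\le C\beta K^{-1/2}+CK^{-2}\le C'\beta K^{-1/2},$$
where the last step uses $\beta\ge1/K$. ∎
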